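# Enforcement of Nonblockingness in Unbounded Petri Nets: Deciding Whether a Net Can Be Trimmed

Claude

*Autonomous unpublished manuscript*

**Abstract.** A blocking Petri net can be *trimmed* if a supervisor that is itself a deterministic Petri net removes exactly its blocking firing sequences. Giua and DiCesare showed in 1994 that an unbounded net may have no such supervisor. This paper proves that its existence is decidable, for every net with a semilinear set of final markings whose transitions are all observable and controllable. A net can be trimmed if and only if it has a semilinear *envelope* and no *obstruction*, a finite object built from iterated firing sequences. In that case a supervisor can be computed. The problem is Ackermann-hard, and it remains decidable when only monitors, or only finite automata, are allowed. With uncontrollable transitions, one can still decide whether an admissible nonblocking Petri net supervisor retains the whole marked language. It is undecidable whether a Petri net supervisor realizes the supremal controllable behavior.

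## I. Introduction

Petri nets give finite descriptions of discrete event systems with infinitely many states. In supervisory control [1] it is desirable that the supervisor be a Petri net as well, since the closed loop can then be implemented and analyzed in the same way as the plant. A basic requirement on the closed loop is *nonblockingness*: a final marking must always remain reachable.

The verification of this property is now well understood. Gu, Ma, Li and Giua [2], [3] verify it for bounded nets by means of basis reachability graphs. The work in [2] ends with two questions: how to treat unbounded nets, and how to design a supervisor when the plant is blocking. Jančar and Leroux [4] have since proved that verification is decidable, and Ackermann-complete, for all nets with semilinear final sets. This paper concerns the combination of the two questions, namely enforcement in unbounded nets.

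Giua and DiCesare [5] showed that an unbounded net cannot always be trimmed. Their necessary and sufficient conditions for a Petri net supervisor therefore require the desired language to be *DP-closed*, i.e., its prefix closure must be generated by a deterministic net. This holds when final markings need only be covered [6]. To the best of our knowledge, no algorithm for testing it in general has been known.

Existing synthesis methods cover special cases. The theory of regions produces monitors from a finite reachability graph [7] or from languages with semilinear Parikh images [8]. The method of [9] refines regular abstractions of an unbounded net and is guaranteed to terminate under an additional condition. On the negative side, it is undecidable whether the language of a nondeterministic net is that of a deterministic one [10].

The contribution has three parts. Throughout, final sets are semilinear, all transitions are observable, and Petri net supervisors are deterministic and have no silent transitions.

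- When all transitions are controllable, we characterize the nets that can be trimmed (Theorem 1). No bound is placed on the size or on the markings of the supervisor.
- We deduce that trimmability is decidable and that a supervisor can be constructed (Theorem 2). We also decide whether monitors alone, or a finite automaton alone, suffice (Theorem 3).
- With uncontrollable transitions, we decide whether the whole marked language can be retained by a nonblocking Petri net supervisor, and show that two neighboring questions are undecidable (Theorem 4).

The proof uses results on the geometry of reachability sets [11]–[14] and adapts several known ideas. Splitting a run into strongly connected parts with pumping cycles goes back to Kosaraju and Lambert [15], [16]. Keskin and Meyer [17] pump two languages along one such decomposition, and Clemente et al. [18] pass from congruences to intersections of lattices. The new step is to extract a finite witness from the failure of all supervisors, including those with unbounded places.

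Section II collects the tools and Section III states the problem. Section IV gives two necessary conditions. Section V proves that they are sufficient and derives the algorithm. Section VI treats the variants. Sections VII and VIII contain discussions and conclusions.

## II. Preliminaries

### A. Petri nets

Let $N=(P,T,Pre,Post)$ be a Petri net with $m\ge1$ places and incidence matrix $C$. A word $\sigma\in T^*$ has firing vector $\varphi(\sigma)$ and *effect* $\Delta(\sigma)=C\varphi(\sigma)$. The prefix closure of a language $A$ is $\overline A$.

A *plant* is a triple $G=(N,M_0,\mathcal M_F)$, where $M_0$ is a marking and $\mathcal M_F\subseteq\mathbb N^m$ is semilinear. For instance, $\mathcal M_F$ may be given by one linear inequality, called a *generalized mutual exclusion constraint* (GMEC), as in [2]. We write $L(G)$ for the set of sequences firable from $M_0$, and $M_\sigma=M_0+\Delta(\sigma)$.

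Let $Co\subseteq\mathbb N^m$ be the set of all markings from which $\mathcal M_F$ is reachable. The plant is *nonblocking* if every reachable marking lies in $Co$. We assume $M_0\in Co$, since otherwise no supervisor can help, and we put
$$K=\{\sigma\in L(G)\mid M_\sigma\in Co\},\qquad X=\{M_\sigma\mid\sigma\in K\}.$$
Thus $K$ is the prefix closure of the *marked language* $\{\sigma\in L(G)\mid M_\sigma\in\mathcal M_F\}$.

### B. Semilinear sets and reachability sets

For a finite set $\Pi$ of vectors, $\mathbb N\Pi$, $\mathbb Z\Pi$ and $\Pi^+$ denote the sets of sums $\sum_{g\in\Pi}n_g\,g$ in which all $n_g$ are nonnegative, arbitrary and positive integers, respectively. The empty sum is $\mathbf 0$. A set $b+\mathbb N\Pi$ is *linear*, with *periods* $\Pi$, and its dimension is that of its affine hull. Finite unions of linear sets are *semilinear*. They are effectively the sets definable in Presburger arithmetic, and they have the following property.

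**(H)** For each semilinear $U\subseteq\mathbb Z^m$ there is $\nu\ge1$ such that, for every $v\in\mathbb Z^m$, the truth of $n\nu v\in U$ is the same for all $n\ge1$.

Indeed, take a quantifier-free definition of $U$, and let $\nu$ be a multiple of its moduli that exceeds the absolute values of its constants.

A *section* is a projection of the intersection of a reachability set with a semilinear set. Emptiness of sections is decidable [15], [16]. For regular $A$ and $t\in T$, the sets $\{M_\sigma\mid\sigma\in K\cap A\}$ and $\{\varphi(\sigma)\mid\sigma t\in K\}$ are effectively sections: record the required vector in additional places, stop recording after $\sigma$, and let the net continue to $\mathcal M_F$.

A linear set $\Lambda=b+\mathbb N\Pi$ is *thick for* $Z$ if, for all $x\in\Lambda$ and $v\in\Pi^+$, we have $x+nv\in Z$ for all large $n$.

**Proposition 1** ([11, Theorem VI.4]). Given a section $Z$, one can compute finitely many linear sets that cover $Z$ and are thick for $Z$. □

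**Proposition 2** ([12, Theorem 1.1], [13]). Given a plant and a linear set $\Lambda\subseteq\mathbb N^m$, one can partition $\Lambda$ into finitely many linear sets $\Lambda'=b'+\mathbb N\Pi'$ and determine for each which of the following holds:

1. $\Lambda'\subseteq Co$;
2. $\Lambda'+v\not\subseteq Co$ for every $v\in\mathbb N\Pi'$. □

The cited results concern reachability sets. They apply to $Co$, which is reached in the reversed net after a phase that generates $\mathcal M_F$. Case 2 comprises the parts on which $Co$ is empty or, in the terminology of [12], irreducible.

**Proposition 3** ([4], [14]). Nonblockingness is decidable. If a plant is nonblocking, some semilinear subset of $Co$ contains all its reachable markings. □

For the second statement, [4, Theorem 9.3] gives a semilinear set that is disjoint from $Co$ and reachable from every marking outside $Co$. By [14], a semilinear inductive invariant contains $M_0$ and avoids that set. This invariant lies in $Co$.

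## III. Petri Net Supervisors and Nonblockingness Enforcement

Until Section VI-B, all transitions are controllable.

**Definition 1.** A *Petri net supervisor* is a marked net $D$ whose transitions are labeled by elements of $T$ and which is *deterministic*: equally labeled transitions that are enabled at the same reachable marking have the same effect. Let $L(D)$ be its set of label sequences. The *closed loop* is the synchronous composition $G\|D$. Its language is $L(G)\cap L(D)$, and its final markings are those whose plant part is final. We call $D$ *optimal* if $L(G)\cap L(D)=K$, and $G$ *trimmable* if it has an optimal Petri net supervisor. □

Every nonblocking closed loop has its language inside $K$, and any single marked sequence can be enforced by a finite supervisor. Hence "optimal" means nonblocking and at least as permissive as every other nonblocking supervisor. The supervisors that we construct are *strictly* deterministic: two equally labeled transitions are never enabled together.

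**Remark 1.** Strictly deterministic labeled plants without silent transitions reduce to this setting. If $D$ is optimal for the underlying unlabeled plant, then $G\|D$, relabeled, generates the prefix closure of the labeled marked language. Conversely, a deterministic generator of that closure becomes an optimal supervisor when each of its transitions is copied once for every plant transition with the same label. Thus trimmability is the DP-closedness of [5]. □

**Example 1.** Consider the transitions
$$t_1:p_1\to p_1+p_3,\quad t_2:p_1\to p_2,\quad t_3:p_2+p_3\to p_2,\quad t_4:p_2\to\emptyset,$$
with one initial token in $p_1$ and $\mathcal M_F=\{\mathbf 0\}$. The marked sequences are $t_1^nt_2t_3^nt_4$. An optimal supervisor would have to allow $t_4$ exactly when $p_3$ is empty. This is the kind of difficulty found in [5]. □

**Example 2.** A plant fires $t_1$ or $t_2$, and then a prefix of $t_3^ht_4t_5^i$ for arbitrary $h,i$. It records the choice, $h$ and $i$ in places. A marking is final if $t_2$ was chosen or $i\le h$. A supervisor that maintains $h-i$ only after $t_1$ is optimal.

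No finite automaton is optimal, since $L(G)$ is regular and $K$ is not. Added places alone also fail. They must allow every $t_2t_4t_5^i$, so $t_5$ cannot decrease them. Having allowed $t_1t_3t_4t_5$, they allow a second $t_5$. □

A supervisor may therefore need both finite memory and unbounded places. The difficulty is to rule out all such combinations by a finite argument.

## IV. Envelopes and Obstructions

### A. Envelopes

**Definition 2.** An *envelope* of $G$ is a semilinear set $S$ with $X\subseteq S\subseteq Co$. □

Neither $X$ nor $Co$ is required to be semilinear. If $S$ is an envelope, then
$$K=\{\sigma\in L(G)\mid M_\sigma\in S\}.\tag{1}$$

**Proposition 4.** Every trimmable plant has an envelope. One can decide whether a plant has an envelope, and compute one if so.

*Proof:* If $D$ is optimal, apply Proposition 3 to $G\|D$ and project the resulting set onto $P$. The projection is an envelope.

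For the algorithm we use a descent on dimension, as in [12], [13]. Given a section $Z\subseteq X$, initially $X$, cover it by thick linear sets $\Lambda$ and partition each $\Lambda$ by Proposition 2. Treat each part $\Lambda'$ as follows.

- If $\dim\Lambda'=\dim\Lambda$, output $\Lambda'$ in case 1 and fail in case 2.
- If $\dim\Lambda'<\dim\Lambda$, call the procedure on $Z\cap\Lambda'$.

A set that is thick for $Z\cap\Lambda'$ lies in the affine hull of $\Lambda'$, so the procedure terminates. If it never fails, the union of the outputs is an envelope.

Suppose that it fails at a part $\Lambda'=b'+\mathbb N\Pi'$ of $\Lambda=b+\mathbb N\Pi$, although an envelope $S$ exists. The coefficient vectors $(n_g)\in\mathbb N^\Pi$ with $b+\sum n_gg\notin S$ form a semilinear set. If their smallest entries were unbounded, one linear component of this set would have a sum of periods that is positive in every coordinate. This would give a ray $x+\mathbb Nv$ outside $S$, with $x\in\Lambda$ and $v\in\Pi^+$, against thickness. Hence there is $h$ such that $b+\sum n_gg\in S$ whenever all $n_g\ge h$.

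The vectors of $\Pi'$ lie in the cone generated by $\Pi$ and span the same space. Their sum is therefore in the relative interior of that cone. Some multiple $v$ of it is a combination of $\Pi$ with integer coefficients that are all at least $h$. Then $\Lambda'+v\subseteq S\subseteq Co$, which contradicts case 2. ∎

### B. Obstructions

A *pattern* consists of words $u_0,\dots,u_k$, words $v_1,\dots,v_k$ called *loops*, and *offsets* $o_1,\dots,o_k\in\mathbb Z$. For $1\le j\le k$, it defines
$$w_j(\mathbf x)=u_0v_1^{o_1+x_1}u_1\cdots u_{j-1}v_j^{o_j+x_j},\qquad w(\mathbf x)=w_k(\mathbf x)\,u_k.$$
A claim that such a word belongs to a language includes the claim that its exponents are nonnegative. Short vectors are padded with zeros.

**Definition 3.** An *obstruction* is a pattern with an index $j$ and vectors $\mathbf d\in\mathbb N_{>0}^k$, $\mathbf q\in\mathbb N^j$ and $\mathbf r\in\mathbb N_{>0}^j$ such that, for all integers $a\ge0$ and $n\ge1$:

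- (O1) $w(n\mathbf d)\in K$;
- (O2) $w_j(a\mathbf q+n\mathbf r)\in K$;
- (O3) $w(n(\mathbf d+\mathbf q))\notin K$. □

Informally, (O2) shows that adding $\mathbf q$ costs a supervisor no tokens, while (O1) and (O3) require it to forbid that addition. In Example 1, the pattern $t_1^{x_1}t_2t_3^{x_2}t_4$ with $\mathbf d=(1,1)$, $j=1$ and $\mathbf q=\mathbf r=(1)$ is an obstruction.

**Proposition 5.** A trimmable plant has no obstruction.

*Proof:* Let $H=G\|D$ generate $K$. Transitions enabled at one node of the Karp–Miller coverability graph of $H$ [19] are enabled together at some reachable marking. Hence equally labeled edges that leave a node have the same effect. Keep one edge per label, weight it by its effect, and add a sink. We obtain a deterministic finite automaton. By induction on $\sigma\in K$, the marking of $H$ after $\sigma$ agrees with the finite entries of the node reached, and it equals the initial marking plus the weights along $\sigma$.

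Suppose that an obstruction exists. Choose $n>\max_i|o_i|$ such that every $v_i^n$ acts idempotently on the states of the automaton. Consider the words $w(n\mathbf x)$ with all $x_i\ge2$. After $o_i+2n$ iterations of the $i$-th loop, the automaton is in a state that is independent of $\mathbf x$ and fixed by $v_i^n$. Let $e_i$ be the weight of $v_i^n$ at that state, and let $\delta_i=\sum_{l\le i}q_le_l$. By (O2), $w_j(n(a\mathbf q+2\mathbf r))\in K$ for all $a$. Since markings are nonnegative, $\delta_i\ge\mathbf 0$ for all $i$.

The word $w(3n(\mathbf d+\mathbf q))$ is obtained from $w(3n\mathbf d)\in K$ by inserting, for each $i$, $3q_i$ copies of $v_i^n$ after the first $o_i+2n$ iterations of $v_i$. Match each old letter with itself, and each inserted copy with the first old copy of $v_i^n$ that follows it. The weight accumulated before a letter of the new word exceeds that before its match by some $3\delta_i$, or by a convex combination of $3\delta_{i-1}$ and $3\delta_i$. This difference is nonnegative. By induction on the position, $H$ generates the new word, which contradicts (O3). ∎

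## V. Enforcing Nonblockingness of Unbounded Plants

We now prove that the two conditions are sufficient. Suppose that all supervisors of a certain simple form fail. We take a limit of blocking sequences that they allow, and relate it linearly to limits of sequences in $K$. We then realize the latter limits in one pattern, which turns out to be an obstruction.

### A. Elementary supervisors

Let $A$ be a nonempty regular language, $\ell\in\mathbb Z^m$ a row vector, and $\theta\in\mathbb Z$. Suppose that $\ell M_\sigma$ is bounded below on $K\cap\overline A$, and that $\ell M_\sigma\ge\theta$ on $K\cap A$. Choose $c\ge-\theta$ with $\ell M_\sigma+c\ge0$ on $K\cap\overline A$.

The *elementary supervisor* $D(A,\ell,\theta)$ consists of a complete deterministic automaton for $A$, with one place per state, and one further place. This place holds $\ell M_\sigma+c$ tokens as long as $\sigma\in\overline A$. Edges into states that cannot reach acceptance are not connected to it. On edges into accepting states, self-loop arcs require at least $\theta+c$ tokens to remain. Thus
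$$K\subseteq L(D(A,\ell,\theta)),\qquad \sigma\in L(D(A,\ell,\theta))\cap A\ \Rightarrow\ \ell M_\sigma\ge\theta.\tag{2}$$
Finite compositions of elementary supervisors are strictly deterministic.

### B. Hyperwords and blocks

Limits are taken in an ultrapower. Fix a nonprincipal ultrafilter on $\mathbb N$. A *hyperword* is a sequence of words, where two sequences are identified if they agree on a set in the ultrafilter. Hyperintegers are defined likewise. Sets and functions extend to these objects and keep their names. A hyperinteger is *finite* if it is an ordinary integer. Otherwise we write that it equals $+\infty$ or $-\infty$, according to its sign.

We use two standard principles [20]. By *transfer*, first-order statements are preserved. By *saturation*, countably many first-order conditions, possibly with parameters from the ultrapower, have a common solution whenever every finite subfamily has one.

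Write $x\equiv y$ if the hyperwords $x,y$ belong to the same regular languages. This relation respects factorizations:

**(F)** If $x_1\cdots x_k\equiv y$, then $y=y_1\cdots y_k$ for some $y_i\equiv x_i$.

Indeed, $y\in A_1\cdots A_k$ for all regular $A_i\ni x_i$, and saturation applies.

For a hyperword $x$, let $I(x)$ be the set of places on which every prefix of $x$ has finite effect. By transfer the largest absolute effect is attained, so these effects have an ordinary bound. Let $\Gamma(x)$ be the finite graph whose vertices are the restrictions $\Delta(x')|_{I(x)}$ for prefixes $x'$ of $x$. It has a $t$-labeled edge from the vertex of $x'$ to that of $x't$ whenever $x't$ is a prefix. Then $x$ describes a path in $\Gamma(x)$ from $\mathbf 0$ to an *end vertex*.

**Definition 4.** A nonempty hyperword $x$ is *homogeneous* if it uses every edge of $\Gamma(x)$ infinitely often. A *block* is a single letter or a homogeneous hyperword. □

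**Lemma 1.** Every hyperword is a finite product of blocks. If $x$ is homogeneous, then $\Gamma(x)$ is strongly connected. Moreover, every $y\equiv x$ is homogeneous with the same set $I$, graph and end vertex, and the edge counts of $x$ and $y$ are congruent modulo every positive integer.

*Proof:* We use lexicographic induction on $m-|I(x)|$ and the number of edges of $\Gamma(x)$. If some edge is used finitely often, cut out its occurrences as single letters. Each remaining factor has either a larger set $I$, or the same set and fewer edges. This proves the first statement.

The graph of a homogeneous hyperword is connected, and each edge lies on a cycle because it is used twice. So the graph is strongly connected.

Finally, the following properties define regular languages: all prefix effects on a given place lie in a given finite interval; the word describes a path to a given vertex of $\Gamma(x)$; and its count of a given edge exceeds a given number or has a given residue. ∎

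The next lemma follows Rackoff's argument [21]. A word is *$J$-firable* if it is firable when the places outside $J\subseteq P$ are ignored.

**Lemma 2.** Let $\Gamma$ be a finite strongly connected $T$-labeled graph, $v$ a vertex, and $B\in\mathbb N^J$. Call a path from $v$ an *$h$-path* if, for each $p\in J$, it has a prefix that is $\{p\}$-firable from $B(p)$ and leaves at least $h$ tokens in $p$. If $h$-paths exist for all $h$, then some cycle at $v$ is $J$-firable from $B$ and has positive effect on every place of $J$.

*Proof:* Let $\eta\ge1$ bound the arc weights, and let $V$ be the vertex set. We claim that for all $J$ and $c$ there are $h$ and $\lambda$, independent of $(v,B)$, with the following property. If $(v,B)$ has an $h$-path, then it has a $J$-firable path of length at most $\lambda$ that leaves at least $c$ tokens in every place of $J$.

This is trivial for $J=\emptyset$. Otherwise, let $h',\lambda'$ serve all proper subsets of $J$, and put $h=\max\{h',c+(\lambda'+1)\eta\}$. Follow an $h$-path until, for the first time, some $p\in J$ holds at least $h$ tokens. This initial part is $J$-firable. Removing repeated configurations shortens it to length at most $|V|h^{|J|}$. The remainder is an $h'$-path for $J\setminus\{p\}$, and we replace it by the path of length at most $\lambda'$ given by induction. Along that path $p$ keeps at least $c+\eta$ tokens. This proves the claim.

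Now take $c$ greater than every $B(p)+|V|\eta$, and return to $v$ in fewer than $|V|$ steps. ∎

### C. A common pattern

Consider hyperwords $\sigma^0,\dots,\sigma^m\in L(G)$ with factorizations into blocks
$$\sigma^s=x^s_1\cdots x^s_{\kappa_s},\qquad \kappa_s\le\kappa_0=\kappa,\qquad x^s_i\equiv x^0_i.\tag{3}$$
For each homogeneous block put $\Gamma_i=\Gamma(x_i^0)$. Let $E_s$ be the disjoint union of the edge sets of the $\Gamma_i$ with $i\le\kappa_s$, and let $E=E_0$. Vectors over $E_s$ are extended by zeros.

For $y\in\mathbb Z^E$, let $\Delta_i(y)$ be the total effect of the edges in the first $i$ blocks, counted with multiplicities $y$, and write $\Delta(y)=\Delta_\kappa(y)$. Let $M^i(y)$ be $M_0+\Delta_i(y)$ plus the effects of the single letters among the first $i$ blocks. If $y^s$ is the vector of edge counts of $\sigma^s$, then $M^i(y^s)$ is the marking after its $i$-th block.

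The *flow equations* are the balance equations, in each $\Gamma_i$, of a path from $\mathbf 0$ to the end vertex. A *circulation* is a solution of their homogeneous version.

**Definition 5.** A *base* is a solution $y^\circ\in\mathbb Z^E$ of the flow equations such that $M^i(y^\circ)$ agrees with all finite entries of $M^i(y^s)$, for all $s$ and $i\le\kappa_s$.

An *$s$-direction* is a circulation $\psi\in\mathbb N_{>0}^{E_s}$ such that $\Delta_i(\psi)\ge\mathbf 0$ for all $i\le\kappa_s$, with strict inequality at the places where $M^i(y^s)$ is infinite. □

**Lemma 3.** Let a base $y^\circ$ and finitely many directions be given. There is a pattern with one part per block, whose first $\kappa_s$ parts we denote by $w^s$, such that
$$M_{w^s(\mathbf x)}=M^{\kappa_s}(y^\circ)+\sum_l x_l\Delta(v_l),$$
the sum being over the loops of $w^s$. Moreover, for all sufficiently large multiples $\mu$ of a fixed positive integer, each given $s$-direction $\psi$ has an integer vector $\hat\psi$, positive on the loops of $w^s$ and zero elsewhere, such that:

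1. $\sum_l\hat\psi_l\Delta(v_l)=\mu\Delta(\psi)$;
2. $w^s(\mathbf x)\in L(G)$ whenever $\mathbf x$ is a nonempty sum, with repetitions allowed, of vectors $\hat\psi$ of given $s$-directions.

*Proof: Pumping cycles.* A single-letter block becomes a constant of the pattern. Consider a homogeneous block $i$, and let $I=I(x_i^0)$. Let $J$ contain the places $p\notin I$ such that $M^{i-1}(y^s)(p)$ is finite for some $s$ with $\kappa_s\ge i$.

For such $p$ and $s$, the block $x_i^s$ is $\{p\}$-firable from $M^{i-1}(y^\circ)(p)$, and it makes $p$ infinite at some point. For fixed $h$, having a $\{p\}$-firable prefix that reaches at least $h$ tokens is a regular property. Hence $x_i^0$ has it for all $p\in J$ and all $h$. By transfer, ordinary $h$-paths exist for all $h$.

Lemma 2 gives a cycle $\alpha$ at $\mathbf 0$ that is $J$-firable from $M^{i-1}(y^\circ)$ and increases every place of $J$. The same argument for reversed words in the reversed net gives a cycle $\beta$ at the end vertex, with the symmetric property with respect to $M^i(y^\circ)$.

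*The pattern.* Let $\tau$ be a closed walk at $\mathbf 0$ through all vertices of $\Gamma_i$, with every simple cycle of $\Gamma_i$ inserted as a loop. The part for block $i$ consists of the loop $\alpha$, then $c$ copies of $\tau$, a constant path to the end vertex, and the loop $\beta$. The number $c$ is chosen below.

On $\Gamma_i$, the vector $y^\circ$ minus the edge counts of the constant letters is an integer circulation. By strong connectivity it is an integer combination of simple cycles. We use the coefficients as offsets in the first copy of $\tau$, and set all other offsets to zero. This gives the formula for $M_{w^s(\mathbf x)}$.

*The exponents.* Let $\psi$ be a given $s$-direction with $\kappa_s\ge i$, and identify cycles with their edge counts. For small rational $\varepsilon>0$, the circulation $\psi-\varepsilon(\alpha+\beta)$ is positive on $\Gamma_i$. It is therefore a combination $\sum\lambda_\gamma\gamma$ of all simple cycles with positive rational coefficients. Let $\hat\psi$ assign $\mu\varepsilon$ to $\alpha$ and to $\beta$, and $\mu\lambda_\gamma/c$ to each copy of $\gamma$, where $\mu$ clears the denominators. Then statement 1 holds.

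*Firability of $w^s(\hat\psi)$ for large $\mu$.* Part $i$ starts at the marking $M^{i-1}(y^\circ)+\mu\Delta_{i-1}(\psi)$. Each entry either tends to infinity with $\mu$, or is at least the corresponding finite entry of $M^{i-1}(y^s)$. So single-letter blocks are enabled. In a homogeneous block, the contents of the places in $I$ depend only on the starting marking and the current vertex. Since $\sigma^s$ fires every edge of $\Gamma_i$, these places disable nothing.

Let $p\notin I$, and call the coefficient of $\mu$ in its token count its *rate*. If the starting rate is zero, then $p\in J$ and $p$ starts with $M^{i-1}(y^\circ)(p)$ tokens. So $p$ permits all iterations of $\alpha$, and they make its rate positive. If the starting rate is positive, it stays positive during these iterations when $\varepsilon$ is small. Symmetrically, the rate is positive before the iterations of $\beta$, and $p$ permits them.

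Between consecutive copies of $\tau$, the rate lies on the segment joining these two positive values. Within a copy it deviates by $O(1/c)$. For large $c$ it is therefore bounded away from zero throughout. Constants and offsets contribute an amount independent of $\mu$. Choosing first $\varepsilon$ and then $c$ for all the finitely many directions, we obtain firability for large $\mu$.

*Sums.* When all exponents are positive, only the first and last iteration of each loop need to be checked. Positivity of the exponents and firability of $w^s(\mathbf x)$ thus form a finite system of inequalities $\mathbf a\mathbf x+a_0\ge0$. Each holds at $\hat\psi$ for all large $\mu$. Hence either $\mathbf a\hat\psi$ tends to $+\infty$ with $\mu$, or $\mathbf a\hat\psi=0$ and $a_0\ge0$. Statement 2 follows. ∎

### D. A necessary and sufficient condition

**Proposition 6.** Suppose that $G$ has an envelope $S$, and that no finite composition of elementary supervisors is optimal. Then $G$ has an obstruction.

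*Proof: Step 1: a blocking hyperword and an equivalent one in $K$.* There are countably many elementary supervisors, and each allows $K$. By saturation, some hyperword $z\in L(G)\setminus K$ is allowed by all of them. By (1), $M_z\notin S$. Let $\mathcal A$ be the family of regular languages that contain $z$.

Call $\ell\in\mathbb Q^m$ *safe* if $\ell M_\sigma$ is bounded below on $K\cap\overline A$ for some $A\in\mathcal A$. The same then holds for all smaller members of $\mathcal A$. In particular, sums of safe vectors are safe.

For $A\in\mathcal A$, the set $K\cap A$ is nonempty, since otherwise $D(A,\mathbf 0,1)$ would reject $z$. Let $\ell$ be a safe integer vector, and let $A\in\mathcal A$ be small enough to witness this. Let $\theta$ be the minimum of $\ell M_\sigma$ on $K\cap A$. Then (2) gives $\ell M_z\ge\theta$. So $\ell M_z\neq-\infty$, and some $\sigma\in K\cap A$ satisfies $\ell M_\sigma\le\ell M_z$.

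Let $\ell_1,\dots,\ell_h$ be a maximal linearly independent family of safe integer vectors that are finite at $M_z$. Apply the preceding paragraph to their sum. Saturation gives $\sigma^0\in K$ with $\sigma^0\equiv z$ and
$$\sum_i\ell_iM_{\sigma^0}\le\sum_i\ell_iM_z.$$
No term on the left is $-\infty$, so all are finite. Hence every safe vector that is finite at $M_z$ is finite at $M_{\sigma^0}$. It follows that the convex set
$$W=\{\ell\in\mathbb Q^m\mid \ell M_z\ne+\infty,\ \ \ell(M_{\sigma^0}-M_z)=+\infty\}$$
contains no safe vector.

*Step 2: finitely many witnesses of unsafety.* Fix $A\in\mathcal A$, and cover $Z=\{M_\sigma\mid\sigma\in K\cap\overline A\}$ by finitely many thick linear sets. A vector $\ell$ with $\ell g\ge0$ for all their periods $g$ is safe. So $W$ and these half-spaces have empty intersection. By Helly's theorem, which also holds over $\mathbb Q$, at most $m+1$ of these sets already have empty intersection. One of them is $W$, as the half-spaces share $\mathbf 0$. Thus there are at most $m$ periods such that every $\ell\in W$ is negative on one of them.

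If $g$ is a period of the thick set $b+\mathbb N\Pi$, then $Z$ contains $b+n(cg+\sum_{g'\in\Pi}g')$ for every $c\ge0$ and all large $n$. For large $c$ and $n$, any finitely many vectors $\ell$ with $\ell g<0$ are simultaneously as negative as desired at this marking.

By saturation there are therefore $\sigma^1,\dots,\sigma^m\in K$, lying in $\overline A$ for every $A\in\mathcal A$, such that
$$\text{every }\ell\in W\text{ has }\ell M_{\sigma^s}=-\infty\text{ for some }s\ge1.\tag{4}$$
In the finite subfamilies of conditions, unused indices are filled with the empty word.

By saturation again, each $\sigma^s$ has an extension equivalent to $z$, and hence to $\sigma^0$. By (F), $\sigma^s$ is equivalent to a prefix of $\sigma^0$. Cut $\sigma^0$ at these prefixes, split the pieces into blocks by Lemma 1, and apply (F). We obtain factorizations as in (3).

*Step 3: a base.* A vector of hyperintegers in a semilinear set $Y$ can be written as $b+\sum_{g\in\Pi}n_gg$, where $b+\mathbb N\Pi\subseteq Y$ and all $n_g$ are infinite. Indeed, choose a linear component that contains it, and move the terms with finite coefficients into $b$.

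Apply this to $M_z\in\mathbb N^m\setminus S$, obtaining $(b_z,\Pi_z)$. For $0\le s\le m$, apply it also to $y^s$ and the set of all $y\in\mathbb N^{E_s}$ such that:

- $y$ satisfies the flow equations of the first $\kappa_s$ blocks;
- for $i\le\kappa_s$, $M^i(y)$ is nonnegative and agrees with the finite entries of $M^i(y^s)$;
- $M^{\kappa_s}(y)\in S$.

Call the result $(b_s,\Pi_s)$. Every $g\in\Pi_s$ is a nonnegative circulation with $\Delta_i(g)\ge\mathbf 0$ for all $i$. Each edge count of $y^s$, and each infinite entry of $M^i(y^s)$, is increased by some period. So every element of $\Pi_s^+$ is an $s$-direction. Also, adding an element of $\mathbb N\Pi_s$ to a $0$-direction gives a $0$-direction.

Consider the linear Diophantine system
$$y|_{E_s}\in b_s+\mathbb Z\Pi_s\quad(0\le s\le m),\qquad M^\kappa(y)\in b_z+\mathbb Z\Pi_z.$$
Modulo any positive integer, $y^0|_{E_s}$ is congruent to $y^s$ by Lemma 1, and $M_{\sigma^0}$ is congruent to $M_z$ because $\sigma^0\equiv z$. So the system is solvable modulo every positive integer. By the Smith normal form, it has an integer solution $y^\circ$.

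The equalities listed above hold on all of $b_s+\mathbb Z\Pi_s$, so $y^\circ$ is a base. Put $B=M^\kappa(y^\circ)$. For $\psi\in\Pi_s^+$, $\xi\in\Pi_z^+$ and all large $n$,
$$M^{\kappa_s}(y^\circ)+n\Delta(\psi)\in S,\qquad B+n\xi\notin S.\tag{5}$$

*Step 4: a linear relation.* Suppose that $\ell\in\mathbb Q^m$ satisfies
$$\ell\Delta(g)\ge0\quad(g\in\Pi_0\cup\dots\cup\Pi_m),\qquad \ell g\le0\quad(g\in\Pi_z),$$
with a strict inequality for some $g$ in $\Pi_0$ or in $\Pi_z$. All coefficients $n_g$ in Step 3 are infinite. Hence $\ell\in W$, and no $\ell M_{\sigma^s}$ is $-\infty$. This contradicts (4).

By Tucker's theorem of the alternative (see [22]), and after clearing denominators, there are $\xi\in\Pi_z^+$, $\psi_0\in\Pi_0^+$ and $\chi_s\in\mathbb N\Pi_s$ with
$$\xi=\Delta(\psi_0+\chi),\qquad \chi=\chi_1+\dots+\chi_m.$$

*Step 5: the obstruction.* Take $\nu$ from (H) for the set $S-B$. Call a $0$-direction $\psi$ *good* if $B+\nu\Delta(\psi)\in S$. A positive multiple of $\psi$ is good exactly when $\psi$ is. By (5), $\psi_0$ is good and $\psi_0+\chi$ is not. In particular, $E\ne\emptyset$. Below, Lemma 3 is used with $\mu$ a large multiple of $\nu$, and membership in $K$ is read from (1).

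Suppose first that, for some $s\ge1$, there are a good $\psi$ and a $\psi'\in\Pi_s^+$ such that $\psi+\psi'$ is not good. Then $E_s\ne\emptyset$. Apply Lemma 3 to $\psi$ and $\psi'$. Let $j$ be the number of loops of $w^s$, and put $\mathbf d=\hat\psi$ and $\mathbf q=\mathbf r=\hat\psi'$. Then (O1) holds because $\psi$ is good. Condition (O2) follows from (5) and the prefix closure of $K$. Finally, (O3) holds because $B+n\mu\Delta(\psi+\psi')\notin S$.

Otherwise, adding an element of any $\Pi_s^+$ with $s\ge1$ preserves goodness. Define the $0$-directions
$$\psi_1=\psi_0+2\chi,\qquad \psi_2=\psi_0+\sum_{s\ge1}\sum_{g\in\Pi_s}g.$$
For $a\ge0$ and $n\ge1$, the direction $a\psi_1+n\psi_2$ is $(a+n)\psi_0$ plus one element of each $\Pi_s^+$ with $s\ge1$. So it is good. On the other hand, $\psi_0+\psi_1=2(\psi_0+\chi)$ is not good. Apply Lemma 3 to $\psi_0,\psi_1,\psi_2$. Then $j=k$ and $(\mathbf d,\mathbf q,\mathbf r)=(\hat\psi_0,\hat\psi_1,\hat\psi_2)$ give an obstruction. ∎

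**Theorem 1.** For a possibly unbounded plant $G$ with a semilinear final set and all transitions controllable, the following are equivalent.

1. $G$ is trimmable.
2. $G$ has an envelope and no obstruction.
3. Some finite composition of elementary supervisors is optimal.

*Proof:* Propositions 4 and 5 give 1 ⇒ 2. Proposition 6 gives 2 ⇒ 3. The implication 3 ⇒ 1 is immediate. ∎

### E. The decision procedure

Call a net a *candidate* if it consists of a deterministic finite automaton over $T$, with one place per state and one transition per edge, together with finitely many further places. Compositions of elementary supervisors can be written in this form.

**Algorithm 1: Trimming a plant**

*Input:* a plant $G$. *Output:* an optimal Petri net supervisor, or "not trimmable".

1. Compute an envelope $S$ by Proposition 4. If there is none, return "not trimmable".
2. Alternate between the following two enumerations.
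   - Take the next candidate $D$. If it is optimal, return it.
   - Take the next pattern with $j,\mathbf d,\mathbf q,\mathbf r$. If it is an obstruction, return "not trimmable".

**Theorem 2.** For plants with a semilinear final set and all transitions controllable, trimmability is decidable, and an optimal Petri net supervisor can be computed whenever one exists. The problem is Ackermann-hard, even if $\mathcal M_F$ is given by one GMEC.

*Proof:* By (1), a candidate is optimal exactly when the closed loop reaches neither of the following:

- a marking whose plant part is outside $S$;
- a marking at which $D$ disables a transition that the plant enables and that leads into $S$.

Both are reachability questions with semilinear targets. Also by (1), the conditions $w(\mathbf x)\in K$ and $w_j(\mathbf x)\in K$ are Presburger formulas in $\mathbf x$, so (O1)–(O3) are decidable. By Theorem 1, Algorithm 1 terminates with the right answer.

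For hardness we reduce from the complement of reachability [23], [24]. Take a marked net $N'$ and a target marking $M$. Add a marked place $c$, in self-loop with every transition of $N'$. Add a place $d$, a transition $c\to d$, and a transition $d+p\to d$ for each place $p$ of $N'$. Finally, add an unmarked copy of Example 1 and a transition $t:c+M\to p_1$. A marking is final if all places other than $d$ are empty, which is one GMEC.

Every firing sequence without $t$ belongs to $K$. If $M$ is unreachable, then $t$ always leaves tokens in $N'$ that cannot be removed. Disabling $t$ is then optimal. If a sequence $\sigma$ reaches $M$, then prefixing $\sigma t$ to the obstruction of Example 1 gives an obstruction. ∎

## VI. Restricted Supervisors and Uncontrollable Transitions

### A. Monitors and finite automata

A *monitor* is a place added to $N$, with arbitrary initial marking and arcs, including self-loops.

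**Theorem 3.** For plants with a semilinear final set and all transitions controllable, it is decidable whether there is an optimal supervisor that is (a) a finite automaton, and whether there is one that is (b) a finite set of monitors.

*Proof:* (a) A finite automaton is a Petri net supervisor, so an envelope is necessary. Given an envelope, (1) shows that $K$ and $L(G)\setminus K$ are effectively Petri net reachability languages. An optimal automaton exists exactly when a regular language contains the first and avoids the second, since such a language can be replaced by its largest prefix-closed subset. This separation problem is decidable [17, Theorem 3.1].

(b) We follow the theory of regions [7], [8], with thick sets in place of semilinear Parikh images. Put $Y_t=\{\varphi(\sigma)\mid\sigma t\in K\}$. A monitor with initial marking $c_0$ and arc weights $pre,post\in\mathbb N^T$ allows all of $K$ exactly when
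$$c_0+(post-pre)\,y\ge pre(t)\qquad(t\in T,\ y\in Y_t).\tag{6}$$

Cover $Y_t$ by thick linear sets, and let $\Pi_t$ collect their periods. By Dickson's lemma, applied to the coefficient vectors in each linear set, some finite $V_t\subseteq Y_t$ satisfies $Y_t\subseteq V_t+\mathbb N\Pi_t$. Both inclusions are decidable by reachability, so $V_t$ can be found by enumeration.

Now (6) holds on $Y_t$ exactly when it holds on $V_t$ and $(post-pre)\,g\ge0$ for all $g\in\Pi_t$. The latter inequalities are necessary by thickness, as in Step 2 of Proposition 6. Hence the monitors that allow $K$ are the integer points of a computable rational polyhedral cone.

Take finitely many integer generators of this cone. A sequence allowed by all the generators is allowed by each of their nonnegative combinations. So an optimal set of monitors exists exactly when the generators form one. Since they allow $K$, this happens exactly when their closed loop is nonblocking. That is decidable by Proposition 3. ∎

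### B. Uncontrollable transitions

Suppose now that some transitions are uncontrollable. A supervisor is *admissible* if, in the closed loop, it never disables an uncontrollable transition that the plant enables. The *supremal controllable behavior* is the union of the closed-loop languages of all admissible nonblocking supervisors, where a supervisor may be any function of the firing history [1].

**Theorem 4.** For plants with a semilinear final set and a given set of uncontrollable transitions, the following hold.

1. It is decidable whether an admissible nonblocking Petri net supervisor retains the whole marked language.
2. The same question for arbitrary supervisors is undecidable.
3. It is undecidable whether a Petri net supervisor realizes the supremal controllable behavior, even with two uncontrollable transitions and a final set given by one GMEC.

*Proof:* 1) Such a supervisor has closed-loop language $K$, and admissibility depends only on that language. Run Algorithm 1. If it returns $D$, test by reachability whether $D$ ever disables an enabled uncontrollable transition.

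2) Inclusion between the reachability sets of two marked nets $N_1,N_2$ on the same places is undecidable [25]. Build a plant that runs $N_1$ in a first phase and the reverse of $N_2$ in a second. The only uncontrollable transition changes the phase and may fire at any moment of the first phase. All first-phase markings are final, and so is the initial marking of $N_2$ in the second phase. Then $K$ can be generated by an admissible supervisor exactly when every reachable marking of $N_1$ is reachable in $N_2$.

3) We use the familiar device of punishing a wrong zero test by an uncontrollable transition (cf. [26]). Simulate a deterministic two-counter machine with controllable transitions and counter places $c_1,c_2$. The simulation is entered from a start place by a controllable transition.

The zero branch of a test of $c_i$ moves the control token to an intermediate place and marks a flag $f_i$. Continuing consumes both tokens. The uncontrollable transition $f_i+c_i\to\emptyset$ leaves the control token stuck. The halting place is the place $p_1$ of an unmarked copy of Example 1. A marking is final if all places other than the start place and the two counters are empty.

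An admissible nonblocking supervisor must keep the simulation faithful. If the machine does not halt, the supremal behavior contains only the empty word, and a Petri net realizes it. If the machine halts, the supremal behavior consists of the prefixes of the faithful run followed by a marked sequence of Example 1. A Petri net supervisor realizing it, started at the marking after the faithful run, would trim Example 1. This contradicts Proposition 5. ∎

## VII. Discussions

Theorem 1 says what the unbounded memory of a supervisor is needed for. Whenever any deterministic net trims the plant, so does one whose counting places follow affine functions of the plant marking until a finite automaton stops updating them. When no supervisor exists, the algorithm gives a reason: either there is no envelope, or an explicit family of sequences defeats every deterministic net.

Theorem 4 shows that asking for a Petri net supervisor makes an otherwise undecidable existence question decidable. The reason is the envelope, which turns the blocking sequences into a Petri net reachability language.

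The results concern decidability and not practical efficiency. We give no complexity upper bound for Algorithm 1, since its termination rests on a compactness argument. For bounded plants with all transitions controllable, an optimal automaton always exists. The issue there is its size, which is the concern of the basis marking methods [2], [3].

## VIII. Conclusions and Future Work

We have shown that it is decidable whether a possibly unbounded Petri net with a semilinear final set can be trimmed by a deterministic Petri net, when all its transitions are observable and controllable. This makes the closure condition of Giua and DiCesare effective and gives a synthesis procedure for this setting.

Two questions remain. The first is whether obstructions and optimal supervisors have Ackermannian size bounds, as would be needed for Algorithm 1 to match the lower bound of Theorem 2. The second is whether decidability extends to supervisors that observe only some transitions.
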